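\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\K}{\mathcal{K}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\RR}{\mathbb{R}}

\begin{document}

\title{Joint secrecy with several receivers or eavesdroppers can require factorially many rate inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper examines the limits of the Fourier-Motzkin elimination of Chen, Koyluoglu and Vinck, which reduces their joint secrecy scheme for the $K$-transmitter multiple access channel to $2^K-1$ sum-rate inequalities. We allow several receivers and several non-colluding eavesdroppers. For a fixed input distribution, $(2K)!$ inequalities always suffice, whatever the number of terminals. Already with two eavesdroppers, or two receivers, some channels need $K^{(1-o(1))K}$ inequalities and exponentially large coefficients. With any fixed number $e>10$ of eavesdroppers and large $K$, some channels need $K^{(2-10/e)K}$ inequalities. The worst case over all numbers of terminals is therefore $K^{(2+o(1))K}$. The lower bounds hold for the secrecy capacity regions of binary linear channels, which we determine exactly, so no better coding scheme can avoid them.
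\end{abstract}

\section{Introduction}
The capacity region of the multiple access channel (MAC) was found by Ahlswede \cite{Ahl} and Liao \cite{Liao}. For a fixed input distribution, it has one sum-rate inequality for each non-empty set of transmitters. Following Wyner \cite{Wyner} and Csisz\'ar and K\"orner \cite{CK}, Tekin and Yener \cite{TY} added an external eavesdropper. Each transmitter then has a randomization rate besides its message rate, and an explicit region appears only after the randomization rates are eliminated.

Chen, Koyluoglu and Vinck \cite{CKV} carried out this elimination for $K$ transmitters under joint secrecy. By rearranging a list of sets into a chain, they showed that $2^K-1$ sum-rate inequalities suffice, and they suggested that the method may be useful elsewhere. Regions made of sum-rate inequalities have since been obtained for collective secrecy \cite{CKV2} and, by Xu, Wong and Caire, for confidential and open messages \cite{XWC,XWCnote}. These works have one receiver and one eavesdropper. With a single transmitter, one may allow several of each by taking the worst receiver and the strongest eavesdropper in the achievable rate \cite{LKPS}. It is natural to expect a similarly short answer for $K$ transmitters.

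In this paper, we show that there is none. Let $\Phi(K,a,e)$ be the largest number of inequalities that the region of the scheme can need, with $a$ receivers, $e$ eavesdroppers and a fixed input distribution. By \cite{CKV}, $\Phi(K,1,1)\le 2^K-1$. For every other fixed pair $(a,e)$, with $\mu=\max\{a,e\}$, we prove
\[
K^{(\max\{1,\,2-10/\mu\}-o(1))K}\le \Phi(K,a,e)\le (2K)!.
\]
Since $(2K)!=K^{(2+o(1))K}$, the exponents meet as $\mu$ grows. For these pairs, the largest integer coefficient that can be needed is $2^{\Theta(K)}$. The lower bounds hold for secrecy capacity regions of channels built from wires and two-input XOR gates. They concern exact descriptions in the message rates alone. The precise exponent for a fixed pair $(a,e)$ remains open.

Coefficients other than $0$ and $1$ are known to arise from optimizing the inputs: the secure degrees of freedom region of Xie and Ulukus \cite{XU} has $K$ inequalities with coefficients $K$ and $K-1$. We know of no earlier superexponential lower bound for the present elimination. Several of our tools are classical. The upper bound rests on the volume argument of B\'ar\'any (see \cite{Ziegler}), in the form used by Elbassioni, Lotker and Seidel \cite{ELS}. Encoding arithmetic by three families of sum constraints is in the spirit of De Loera and Onn \cite{DO}. Our parametric linear program uses the nested oscillations of Zadeh \cite{Zadeh} and of deformed products \cite{AZ}.

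Section~\ref{sec:pre} gives the model and some polyhedral facts. Section~\ref{sec:cap} proves the capacity theorem, and Section~\ref{sec:size} uses it to establish the bounds. Two auxiliary proofs are placed in the appendices.

\section{Preliminaries}\label{sec:pre}
Consider a discrete memoryless channel with inputs $X_i$, $i\in\K=[1:K]$, receiver outputs $Y_1,\dots,Y_a$ and eavesdropper outputs $Z_1,\dots,Z_e$. Transmitter $i$ maps a uniform message $M_i\in[1:2^{nR_i}]$ and private randomness to $X_i^n$, independently of the other transmitters. A rate vector $R$ is \emph{achievable} if, for some sequence of codes,
\begin{itemize}
\item every receiver decodes $M_\K$ with vanishing average error probability; and
\item $\frac1n I(M_\K;Z_v^n)\to0$ for every $v\in[1:e]$.
\end{itemize}
The \emph{secrecy capacity region} is the closure of the set of achievable vectors. We write $x(\J)=\sum_{j\in\J}x_j$.

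For a distribution $p(q)\prod_i p(v_i|q)p(x_i|v_i)$, put
\[
b^+_u(\J)=I(V_\J;Y_u|V_{\J^c},Q),\quad b^-_v(\J)=I(V_\J;Z_v|Q).
\]
The functions $b_u^+$ and $-b_v^-$ are submodular \cite[Lemma 10]{CKV}.

\begin{definition}
The region $\mathcal R$ consists of all $R\in\RR_+^K$ for which some $r\in\RR^K$ satisfies
\begin{align}
R(\J)+r(\J)&\le b^+_u(\J), && \forall \J\subseteq\K,\ u\in[1:a],\label{eq:rel}\\
r(\J)&\ge b^-_v(\J), && \forall \J\subseteq\K,\ v\in[1:e].\label{eq:sec}
\end{align}
Its \emph{size} is the least number of linear inequalities in $R$ that describe it within $\RR_+^K$. The largest size over all channels and distributions is $\Phi(K,a,e)$.
\end{definition}

Take i.i.d.\ codebooks with message rates $R_i$ and randomization rates $r_i$. The proof of \cite[Theorem 7]{CKV} shows that the expected leakage rate at each eavesdropper vanishes under \eqref{eq:sec}. The expected error probability at each receiver vanishes if \eqref{eq:rel} is strict whenever its left side is positive. Summing over the terminals gives one code that serves them all.

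Strictness can be dropped. Scale $(R,r)$ by $1-\delta$. Reducing $r$ amounts to revealing part of each randomization index, which adds at most $\delta r(\K)$ to the leakage rate. Letting $\delta\to0$ slowly shows that $\mathcal R$ lies in the secrecy capacity region.

For a set function $f$ with $f(\emptyset)=0$, let
\[
P(f)=\{x\in\RR^K: x(\J)\le f(\J),\ \forall\J\subseteq\K\}.
\]
Writing $R=(R+r)+(-r)$, we have $\mathcal R=(A+B)\cap\RR_+^K$, where
\begin{equation}\label{eq:AB}
A=\bigcap_u P(b_u^+),\qquad B=\bigcap_v P(-b_v^-).
\end{equation}

The \emph{support function} of a polyhedron $P$ is $\sigma_P(w)=\sup_{x\in P}w\cdot x$. It satisfies $\sigma_{A+B}=\sigma_A+\sigma_B$. For a non-empty intersection of polyhedra, linear programming duality gives
\begin{equation}\label{eq:dual}
\sigma_{\bigcap_v P_v}(w)=\min\Big\{\sum_v\sigma_{P_v}(w^v):\sum_v w^v=w\Big\}.
\end{equation}
All polyhedra $P(f)$, and their sums and intersections, are non-empty and closed downwards. They are thus full-dimensional, and their support functions are infinite outside $\RR_+^K$.

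If $f$ is submodular and $w_{\pi(1)}\ge\dots\ge w_{\pi(K)}\ge0$, then Edmonds' greedy formula \cite{Edmonds} states that
\begin{equation}\label{eq:greedy}
\sigma_{P(f)}(w)=\sum_{j=1}^K w_{\pi(j)}\big[f(\J_j)-f(\J_{j-1})\big],
\end{equation}
where $\J_j=\{\pi(1),\dots,\pi(j)\}$.

\begin{definition}
A \emph{graph function} has the form
\[
f(\J)=m(\J)+\sum_{i<j}c_{ij}\,\mathbf 1\{\J\cap\{i,j\}\ne\emptyset\},
\]
with integers $m_i$ and non-negative integers $c_{ij}$.
\end{definition}
Graph functions are submodular, and \eqref{eq:greedy} gives, for $w\ge0$,
\begin{equation}\label{eq:graph}
\sigma_{P(f)}(w)=m\cdot w+\sum_{i<j}c_{ij}\max\{w_i,w_j\}.
\end{equation}
For instance, $|w_i-w_j|=2\max\{w_i,w_j\}-w_i-w_j$ is of this form.

\begin{definition}
A direction $d$ is \emph{flat} for $\sigma$ at $w$ if $\epsilon\mapsto\sigma(w+\epsilon d)$ is finite and affine in a neighborhood of $0$.
\end{definition}
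A direction that is flat for a sum of convex functions is flat for each summand.

\begin{lemma}\label{lem:facet}
Let $P\subset\RR^K$ be a full-dimensional polyhedron, and let $\sigma_P(w)$ be finite.
\begin{enumerate}
\item If $w_1\ne0$ and no $d\ne0$ with $d_1=0$ is flat for $\sigma_P$ at $w$, then $w$ is the normal of a facet of $P$.
\item If $w$ is a facet normal, $w=\sum_l w^l$ and $\sum_l\sigma_P(w^l)\le\sigma_P(w)$, then every $w^l$ is a multiple of $w$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Let $F$ be the face on which $w$ is maximized. Its normal cone has dimension $K-\dim F$ and contains $w$ in its relative interior, and $\sigma_P$ is linear on it. If this dimension is at least $2$, the span of the cone contains some $d\neq0$ with $d_1=0$, and $d$ is flat. This proves 1). In 2), every $w^l$ must attain its maximum at all points of the facet $F$, so it is normal to $F$.
\end{IEEEproof}

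\section{Secrecy capacity region}\label{sec:cap}
In this section, we show that $\mathcal R$ is the secrecy capacity region for a class of channels that contains all our examples.

Call a channel \emph{additive} if its alphabets are finite abelian groups and each output is a homomorphic image of $X_\K$ plus noise independent of $X_\K$. Call it \emph{separated} if there is a channel from $X_\K$ to an output $W$ such that $W$ is a degraded version of every $Y_u$, and every $Z_v$ is a degraded version of $W$.

\begin{theorem}\label{thm:cap}
The secrecy capacity region of a separated additive channel is $\mathcal R$, evaluated with constant $Q$ and uniform $V_i=X_i$.
\end{theorem}
\begin{IEEEproof}
Only the converse remains. From an arbitrary sequence of codes achieving $R$, we extract one vector $r$ that serves all terminals.

\emph{Dithering:} Add an independent uniform sequence $T_i$ to the codeword $X_i^n$. The new inputs are independent and uniform. Let $\tilde Y_u,\tilde W,\tilde Z_v$ be the resulting output sequences. By additivity, the original outputs are recovered by subtracting a function of $T_\K$. Hence $M_\K$ can be decoded from $(\tilde Y_u,T_\K)$, and $I(M_\K;\tilde Z_v,T_\K)=o(n)$.

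Put $U_i=(T_i,M_i)$ and $S_i=(T_i,M_i,X_i^n)$. The $S_i$ are independent, and the outputs depend on them only through the new inputs. Therefore
\[
I(S_\J;\tilde Y_u|S_{\J^c})=nb_u^+(\J),\quad I(S_\J;\tilde Z_v)=nb_v^-(\J).
\]

\emph{Choice of the randomization rates:} Define
\[
nr_i=I(T_i;\tilde W|T_{[1:i-1]})+I(S_i;\tilde W|U_\K,S_{[1:i-1]}).
\]
By independence, conditioning on further variables of transmitters other than $i$ can only increase these two terms.

\emph{Analysis of reliability:} For $i\in\J$, add $S_{\J^c}$ to the conditioning. The chain rule and degradedness give
\[
nr(\J)\le I(T_\J;\tilde Y_u|S_{\J^c})+I(S_\J;\tilde Y_u|U_\J,S_{\J^c}).
\]
Since $(T_\J,S_{\J^c})$ determines $T_\K$ and is independent of $M_\J$, Fano's inequality gives
\[
nR(\J)\le I(M_\J;\tilde Y_u|T_\J,S_{\J^c})+o(n).
\]
The three mutual informations add up to $I(S_\J;\tilde Y_u|S_{\J^c})$. Thus \eqref{eq:rel} holds up to $o(1)$.

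\emph{Analysis of joint secrecy:} For $i\in\J$, remove instead all variables of $\J^c$ from the conditioning. Then
\begin{align*}
nr(\J)&\stackrel{(a)}{\ge} I(T_\J;\tilde Z_v)+I(S_\J;\tilde Z_v|U_\J)\\
&=I(S_\J;\tilde Z_v)-I(M_\J;\tilde Z_v|T_\J)\\
&\stackrel{(b)}{\ge} nb_v^-(\J)-o(n),
\end{align*}
where $(a)$ uses the chain rule and degradedness, and $(b)$ uses $I(M_\J;\tilde Z_v|T_\J)\le I(M_\K;\tilde Z_v,T_\K)$.

The vectors $r$ are bounded as $n\to\infty$, and any limit point satisfies \eqref{eq:rel} and \eqref{eq:sec}.
\end{IEEEproof}

The next lemma turns polyhedra into channels.

\begin{lemma}\label{lem:real}
Let $g_1,\dots,g_a,h_1,\dots,h_e$ be graph functions, and
\[
\mathcal S=\bigcap_uP(g_u)+\bigcap_vP(h_v).
\]
There is a deterministic $\mathbb F_2$-linear channel with $a$ receivers and $e$ eavesdroppers whose secrecy capacity region is $\mathcal R$ with uniform inputs, and in which every facet normal of $\mathcal S$ is the coefficient vector of a necessary inequality.
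\end{lemma}
\begin{IEEEproof}
Add $\tau|\J|$ to every function, with an integer $\tau$ so large that all $m_i\ge0$. Call the results $g_u'$ and $h_v'$.

Assign a separate \emph{bank} of input bits to each terminal. In the bank of a terminal whose function has parameters $(m,c)$, transmitter $i$ has $m_i$ single bits. For $i<j$ the bank also has $c_{ij}$ pairs of bits, with one bit of each pair at transmitter $i$ and the other at transmitter $j$. The outputs are as follows.
\begin{itemize}
\item A receiver sees the single bits and the XOR of each pair in its own bank, and all bits in all eavesdropper banks.
\item An eavesdropper sees the XOR of each pair in its own bank, and all bits in the other eavesdropper banks.
\end{itemize}
The channel is separated by the list $W$ of all bits in eavesdropper banks. Let $\nu_i$ of these bits belong to transmitter $i$. For uniform inputs, adding the contributions of the single bits and the pairs gives
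\[
b_u^+(\J)=\nu(\J)+g_u'(\J),\qquad b_v^-(\J)=\nu(\J)-h_v'(\J).
\]
By Theorem~\ref{thm:cap} and \eqref{eq:AB}, the secrecy capacity region is $\big(\mathcal S+(2\tau,\dots,2\tau)\big)\cap\RR_+^K$. For large $\tau$, each translated facet has a relative interior point with positive coordinates. Its inequality must then occur, up to scaling, in every description of the region.
\end{IEEEproof}

For a small instance of Theorem~\ref{thm:cap}, let three transmitters send the bits $X_1$, $(X_2,X_2')$ and $(X_3,X_3')$, and let
\begin{gather*}
Y=(X_1,X_2,X_3,X_2'\oplus X_3'),\\
Z_1=X_1\oplus X_2,\qquad Z_2=X_1\oplus X_3.
\end{gather*}
The vector $(1,1,1)$ is achievable against either eavesdropper alone. Against both, the region has the facet $2R_1+R_2+R_3\le3$, with vertices $(1,1,0)$, $(1,0,1)$, $(0,2,1)$ and $(0,1,2)$.

\section{Size of the rate region}\label{sec:size}
In this section, we give the main result.

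\begin{theorem}\label{thm:main}
Let $\mu=\max\{a,e\}$.
\begin{enumerate}
\item For all $K,a,e$, every region $\mathcal R$ is described within $\RR_+^K$ by at most $(2K)!$ inequalities. Their coefficients can be taken to be integers between $0$ and $\min\{a,e\}(a+e)^{K/2}$.
\item If $\mu\ge2$, there are deterministic $\mathbb F_2$-linear channels whose secrecy capacity regions have size at least $K^{(1-o(1))K}$, and need an inequality with two positive coefficients in the ratio $2^{\lfloor K/3\rfloor}$.
\item If $\mu>10$ is fixed and $K$ is sufficiently large, there is a deterministic $\mathbb F_2$-linear channel whose secrecy capacity region has size at least $K^{(2-10/\mu)K}$.
\end{enumerate}
In 2) and 3), the secrecy capacity region is $\mathcal R$ with uniform inputs. In particular,
\[
\max_{a,e}\Phi(K,a,e)=K^{(2+o(1))K}.
\]
\end{theorem}

In part 2), almost every transmitter multiplies the number of facets by $k=K^{1-o(1)}$. Part 3) obtains a second factor $k$ from the same transmitters through the following lemma, proved in Appendix~\ref{app:lp}. A \emph{breakpoint} of a function is a point in no neighborhood of which it is affine.

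\begin{lemma}\label{lem:lp}
Let $\ell\ge2$, $k\ge3$, $s_j=(4k)^{\ell-j}$, and
\[
\Gamma_j(x,y)=y+\sum_{m=1}^k\big(|x-ms_j|+|y-ms_j|\big).
\]
There are positive integers $\eta_1,\dots,\eta_\ell$ with the following property. For $\theta=(\theta_2,\dots,\theta_\ell)\in[1:k]^{\ell-1}$, let $\psi_\theta(t)$ be the minimum of $\sum_j\eta_j\Gamma_j(x_j,y_j)$ over the real solutions of
\begin{equation}\label{eq:lp}
\begin{split}
x_1+y_1&=t,\\
x_j+y_j-x_{j-1}+y_{j-1}&=-\theta_j,\quad 2\le j\le\ell.
\end{split}
\end{equation}
Then the convex function $\psi_\theta$ has at least $k^\ell$ positive breakpoints near which the minimizer satisfies $0<x_j,y_j\le ks_j$ for all $j$.
\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
\emph{Upper bound:} Let $A,B$ be as in \eqref{eq:AB}. The polyhedron $A$ has recession cone $-\RR_+^K$. The normal cones at its vertices therefore cover $\RR_+^K$. They have disjoint interiors and are generated by $0/1$ vectors. Triangulate each of them, using only these generators.

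For each resulting simplicial cone, the convex hull of its $K$ generators and the origin is a lattice simplex in $[0,1]^K$, of volume at least $1/K!$. These simplices have disjoint interiors. Thus $\RR_+^K$ is covered by at most $K!$ simplicial cones on which $\sigma_A$ is linear. The same holds for $B$.

A facet normal of $A+B$ lies in the intersection of a cone for $A$ and a cone for $B$. Since $\sigma_{A+B}$ is linear there, Lemma~\ref{lem:facet} shows that the normal spans an extreme ray of the intersection. The intersection is defined by $2K$ inequalities, so it has at most $\binom{2K}{K-1}$ extreme rays. The number of facets is therefore at most
\[
\binom{2K}{K-1}(K!)^2\le(2K)!.
\]
The coefficients are bounded in Appendix~\ref{app:coef}.

\emph{Reduction for the lower bounds:} By Lemma~\ref{lem:real}, it suffices to exhibit facets of $\mathcal S$. Its definition is symmetric in the two families of functions, and repeating a function changes nothing. We may thus take $a=1$ and use at most $\mu$ functions $h_v$. Throughout, $g_1$ is given by
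\begin{equation}\label{eq:ties}
\sigma_{P(g_1)}(w)=\sum_{i<j}\max\{w_i,w_j\}.
\end{equation}

\emph{Adders:} On three transmitters $(i,j,l)$, consider the two graph functions with support functions
\begin{equation}\label{eq:two}
\max\{w_i,w_l\}+w_j\quad\text{and}\quad\max\{w_j,w_l\}+w_i.
\end{equation}
The intersection of their polyhedra is given by $x_i,x_j,x_l\le1$, $x_i+x_l\le1$ and $x_j+x_l\le1$. It consists of the points lying below the segment from $(1,1,0)$ to $(0,0,1)$. Its support function on $w\ge0$ is
\begin{equation}\label{eq:adder}
\max\{w_i+w_j,\,w_l\}.
\end{equation}
We call such a triple an \emph{adder}. We place adders on the disjoint triples $(1,2,3),(4,5,6),\dots$. On each, $h_1$ contains the first function in \eqref{eq:two} as a summand, and every other $h_v$ contains the second. No other summand of any $h_v$ involves these transmitters. Summands on disjoint sets of transmitters give Cartesian products of polyhedra. Hence each adder contributes the summand \eqref{eq:adder} to $\sigma_{\mathcal S}$.

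An \emph{addition chain} is a sequence of triples $(\alpha,\beta,\alpha+\beta)$ in which each $\alpha$ and $\beta$ is $1$ or an earlier sum. Suppose that $w>0$ carries an addition chain on the first adders, so that $w_1=1$. Let $d$ be flat for $\sigma_{\mathcal S}$ at $w$, with $d_1=0$. By \eqref{eq:ties}, $w_i=w_j$ implies $d_i=d_j$. By \eqref{eq:adder}, $d_i+d_j=d_l$ on each adder of the chain. Induction along the chain gives
\begin{equation}\label{eq:pin}
d_i=0\quad\text{whenever the value $w_i$ occurs in the chain.}
\end{equation}

\emph{Two eavesdroppers:} Let $h_1,h_2$ consist of $\lfloor K/3\rfloor$ adders and nothing else. For large $K$, put $k=\lceil K/\log K\rceil$. Place the chain $(1,m,m+1)$, $1\le m<k$, on the first $k-1$ adders, and give every other transmitter an arbitrary weight in $[1:k]$. By \eqref{eq:pin} and Lemma~\ref{lem:facet}, each such $w$ is a facet normal. No two are proportional, since $w_1=1$. Their number is
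\[
k^{K-3(k-1)}=K^{(1-o(1))K}.
\]
The chain $(2^{m-1},2^{m-1},2^m)$, $1\le m\le\lfloor K/3\rfloor$, with weight $1$ on the remaining transmitters, gives another facet normal of the same polyhedron. This proves 2).

\emph{A system with $0/1$ coefficients:} For 3), let
\[
\ell=\lfloor\mu/2\rfloor-1,\quad k=\lceil K/\log^2K\rceil,\quad C=2ks_1,
\]
with the notation of Lemma~\ref{lem:lp}. Extend \eqref{eq:lp} by two variables $z_0,z_1$ of zero cost and the two equations
\[
z_p+\sum_{j\equiv p\ (\mathrm{mod}\ 2)}x_j=C,\qquad p=0,1.
\]
For $j\ge2$, add the equation with $p\equiv j-1$ to the $j$-th equation of \eqref{eq:lp}. This cancels $-x_{j-1}$ and leaves the coefficient of $x_j$ equal to $1$. We obtain an equivalent system
\begin{equation}\label{eq:D}
D\xi=(t,\,C-\theta_2,\dots,C-\theta_\ell,\,C,\,C)^{\mathsf T}
\end{equation}
in $\xi=(x,y,z)$, where $D$ is a $0/1$ matrix with $\ell+2$ rows and $2\ell+2\le\mu$ non-zero columns. Since $k\sum_js_j<C$, the minimizer has $\xi>0$ near the breakpoints of Lemma~\ref{lem:lp}. Imposing $\xi\ge0$ therefore does not change $\psi_\theta$ there.

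\emph{Allocation of the transmitters:} Fix an addition chain containing $C$, all $ms_j$ and all $C-m$, for $m\in[1:k]$ and $j\in[1:\ell]$. By binary expansion, each of these numbers needs at most $2\log_2C$ additions. As $\ell$ is fixed, $O(k\log k)=o(K)$ adders carry the whole chain.

For each column $v$ of $D$ that belongs to some $x_j$ or $y_j$, reserve $k$ further transmitters $(v,1),\dots,(v,k)$, called its \emph{markers}. Divide the rest into
\[
G=(1-o(1))\frac{K}{\ell+2}
\]
\emph{groups} of $\ell+2$ transmitters, indexed by the rows of $D$. Fewer than $\ell+2$ spare transmitters remain, and no $h_v$ involves them.

\emph{The eavesdroppers:} We use one eavesdropper for each column $v$ of $D$. For non-negative weights $w$ on the groups and markers, put $\phi_v(w)=+\infty$ unless
\begin{itemize}
\item on every group $\gamma$, $w$ equals a multiple $\xi_{\gamma,v}$ of column $v$; and
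\item $w$ vanishes on the markers of all other columns.
\end{itemize}
When these conditions hold, put
\[
\phi_v(w)=\eta_j\sum_{\gamma=1}^G\sum_{m=1}^k|\xi_{\gamma,v}-w_{(v,m)}|
\]
if $v$ belongs to $x_j$. If $v$ belongs to $y_j$, use the same expression plus $\eta_j\sum_\gamma\xi_{\gamma,v}$. If $v$ belongs to $z_0$ or $z_1$, put $\phi_v(w)=0$.

Each $\xi_{\gamma,v}$ can be read from one fixed coordinate of $w$, and the two conditions are a list of equations $w_i=0$ and $w_i=w_{i'}$. Replace these equations by the penalties $\Lambda w_i$ and $\Lambda|w_i-w_{i'}|$, for a positive integer $\Lambda$. By \eqref{eq:graph}, the result is the support function of $P(f_v^\Lambda)$ for a graph function $f_v^\Lambda$. Let $h_v$ be $f_v^\Lambda$ plus the adder summands, and write $\mathcal S_\Lambda$ for the resulting $\mathcal S$.

As $\Lambda\to\infty$, each value $f_v^\Lambda(\J)$ either stays constant or increases to infinity. So $P(f_v^\Lambda)$ increases to a polyhedron with support function $\phi_v$, and $\mathcal S_\Lambda$ increases to the corresponding polyhedron $\mathcal S_\infty$. Every facet of $\mathcal S_\infty$ contains $K$ affinely independent points, and these belong to $\mathcal S_\Lambda$ for large $\Lambda$. Hence, for some finite $\Lambda$, all facet normals of $\mathcal S_\infty$ are facet normals of $\mathcal S_\Lambda$.

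\emph{Counting the facets of $\mathcal S_\infty$:} Define $w>0$ as follows.
\begin{itemize}
\item The adders carry the fixed chain, and spare transmitters have weight $1$.
\item Marker $(v,m)$ has weight $ms_j$, where $v$ belongs to $x_j$ or $y_j$.
\item For each group $\gamma$, choose any $\theta^\gamma\in[1:k]^{\ell-1}$ and any breakpoint $t^\gamma$ of $\psi_{\theta^\gamma}$ supplied by Lemma~\ref{lem:lp}. The weights of the group are the corresponding right side of \eqref{eq:D}.
\end{itemize}
Apply \eqref{eq:dual} to the groups and markers. In a splitting of finite cost, the weight of each marker goes entirely to its own eavesdropper, and the weights of each group are split according to a solution $\xi\ge0$ of \eqref{eq:D}. The groups and markers thus contribute
\begin{equation}\label{eq:sum}
\sum_{\gamma=1}^G\psi_{\theta^\gamma}(t^\gamma)
\end{equation}
to $\sigma_{\mathcal S_\infty}(w)$. This remains true when the $t^\gamma$ are varied slightly.

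Let $d$ be flat at $w$, with $d_1=0$. The argument for \eqref{eq:pin} applies to $\mathcal S_\infty$, so $d$ vanishes except possibly on the coordinates carrying the $t^\gamma$. It is then flat for each convex summand of \eqref{eq:sum}. Every $t^\gamma$ is a breakpoint, so $d=0$. By Lemma~\ref{lem:facet}, $w$ is a facet normal.

Distinct choices give distinct vectors with $w_1=1$. The number of facets is therefore at least
\[
\big(k^{\ell-1}k^{\ell}\big)^G=K^{\left(2-\frac5{\ell+2}-o(1)\right)K}.
\]
Since $\ell+2>\mu/2$, this proves 3). The final assertion follows from 1) and 3), because $\mu$ can be taken arbitrarily large.
\end{IEEEproof}

\appendices

\section{Breakpoints of $\psi_\theta$}\label{app:lp}
We prove Lemma~\ref{lem:lp} in three steps.

\emph{One level:} Put $F(x)=\sum_{m=1}^k|x-ms_j|$. Its slopes are $-k,-k+2,\dots,k$, with slope $2m-k$ on $[ms_j,(m+1)s_j]$ for $1\le m<k$. For fixed $t$, the convex function $x\mapsto\Gamma_j(x,t-x)$ tends to infinity in both directions, and all its slopes are odd integers. It therefore has a unique minimizer, and grows at rate at least $1$ away from it.

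For $1\le m<k$ and $0\le\delta\le s_j$, the minimizer is
\[
(x,y)=\begin{cases}
(ms_j+\delta,\ ms_j), & t=2ms_j+\delta,\\
((m+1)s_j,\ ms_j+\delta), & t=(2m+1)s_j+\delta.
\end{cases}
\]
Indeed, $F(x)$ and $F(y)+y$ have the common subgradient $2m-k$ in the first case, and $2m-k+1$ in the second. Thus, for $t$ in $I_j=(2s_j,2ks_j)$, the minimizer satisfies $0<x,y\le ks_j$ and
\begin{equation}\label{eq:zig}
x-y=\operatorname{dist}(t,2s_j\mathbb Z).
\end{equation}

\emph{Choice of the $\eta_j$:} Put $\Psi_{\ell+1}=0$, $\theta_{\ell+1}=0$ and
\[
\Psi_j(t)=\min_x\big[\eta_j\Gamma_j(x,t-x)+\Psi_{j+1}(2x-t-\theta_{j+1})\big],
\]
so that $\psi_\theta=\Psi_1$. Starting from $\lambda_{\ell+1}=0$, define
\[
\eta_j=2\lambda_{j+1}+1,\qquad\lambda_j=(k+1)\eta_j+\lambda_{j+1}.
\]
Suppose that $\Psi_{j+1}$ is $\lambda_{j+1}$-Lipschitz. The second term in the bracket changes with $x$ at rate at most $2\lambda_{j+1}<\eta_j$. So the bracket has the same unique minimizer as its first term. The bracket is also $\lambda_j$-Lipschitz in $t$, and hence so is $\Psi_j$.

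By backward induction, the whole program has a unique minimizer, obtained by minimizing the levels one after another. Write $t_j=x_j+y_j$, so that $t_1=t$. By \eqref{eq:lp} and \eqref{eq:zig}, whenever $t_{j-1}\in I_{j-1}$,
\begin{equation}\label{eq:rec}
t_j=\operatorname{dist}(t_{j-1},2s_{j-1}\mathbb Z)-\theta_j.
\end{equation}

\emph{Counting:} Choose $t_\ell\in\{3,\dots,2k-1\}$. These are the breakpoints of \eqref{eq:zig} in $I_\ell$. Given $t_j\in I_j$ with $j\ge2$, we have
\[
0<t_j+\theta_j<2ks_j+k<s_{j-1}.
\]
So \eqref{eq:rec} has $2k-2$ solutions $t_{j-1}\in I_{j-1}$, and near each of them it is affine with slope $\pm1$. Working backwards gives
\[
(2k-3)(2k-2)^{\ell-1}\ge k^\ell
\]
positive values of $t$. Near each, all $t_j$ lie in $I_j$, so the minimizer obeys the stated bounds. Each is also a breakpoint of $x_\ell-y_\ell$ as a function of $t$.

If $\psi_\theta$ were affine on an interval around such a value, linear interpolation between the minimizers at the endpoints would give minimizers throughout the interval, by convexity of the cost. By uniqueness, $x_\ell-y_\ell$ would be affine there, a contradiction. Each of these values is therefore a breakpoint of $\psi_\theta$.

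\section{Size of the coefficients}\label{app:coef}
Let $w$ be a facet normal of $A+B$, and put $L=a+e$. By \eqref{eq:dual}, there are $L$ non-negative vectors with
\begin{equation}\label{eq:bal}
\sum_u w^u=\sum_v\bar w^v,
\end{equation}
both sides being equal to $w$, such that $\sigma_{A+B}(w)$ equals
\begin{equation}\label{eq:cost}
\sum_u\sigma_{P(b_u^+)}(w^u)+\sum_v\sigma_{P(-b_v^-)}(\bar w^v).
\end{equation}
For each of the $L$ vectors, fix an ordering that sorts its entries. This plays the role of the rearrangement into a chain in \cite{CKV}. The non-negative $L$-tuples that respect these orderings and satisfy \eqref{eq:bal} form a pointed polyhedral cone. On this cone, \eqref{eq:cost} is linear by \eqref{eq:greedy}, and it is at least $\sigma_{A+B}(\sum_uw^u)$ by \eqref{eq:dual}.

Decompose our tuple into non-zero vectors on extreme rays of the cone. By Lemma~\ref{lem:facet}, for each of them the sum $\sum_uw^u$ is a multiple of $w$. The multiple is positive, by non-negativity and \eqref{eq:bal}.

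Take one such ray. Within each of its $L$ vectors, merge equal entries into one unknown and delete the zero entries. Then \eqref{eq:bal} becomes a system of $K$ equations, whose kernel is one-dimensional because the ray is extreme. Each equation has at most $L$ non-zero coefficients, all equal to $\pm1$. By Cramer's rule and Hadamard's inequality, the kernel is spanned by an integer vector with entries of absolute value at most $L^{K/2}$. Evaluating the shorter side of \eqref{eq:bal} shows that a positive multiple of $w$ has integer entries between $0$ and $\min\{a,e\}L^{K/2}$.

\end{document}
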